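\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ov}{\operatorname{ov}}

\title{Counting and Deconfounding the Hidden Nodes\\ of a Dense Point Process Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike train recordings cover a small part of a neural circuit, and the neurons left out confound the interactions among the recorded ones. We show that when the recorded nodes are a random sample from a network with many weak connections, their event times reveal how many nodes are hidden, and that this number suffices to remove the confounding. The result holds for nonlinear Hawkes networks with arbitrary wiring, unknown link functions and nonparametric transfer functions of either sign. The confounding may be as large as the causal effects, and the recorded fraction is unknown and may tend to zero. Linear programs estimate the size of the network, the direct effects, and the total effects of interventions. A logarithmic number of recorded inputs per node is enough, and the required recording time has the same order as if no node were hidden. A lower bound, valid for every polynomial recording time, shows that our rate for the direct effects is minimax optimal.
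\end{abstract}

\section{Introduction}\label{sec:intro}

Two neurons can fire in close succession because one drives the other, because they share inputs, or because other neurons relay activity between them. Telling these explanations apart seems to require recording the other neurons. A cortical neuron has thousands of inputs, and an experiment records very few of them. Moreover, the recorded neurons are not special: their connections to each other are no stronger than their connections to the hidden ones. The correlation produced by many hidden paths is then of the same order as that produced by a direct connection, and it does not shrink as the experiment gets longer.

The Hawkes process \citep{hawkes} is a standard model for such data, and its estimation is well understood when every node is observed \citep{hansen,bacry}. Hidden neurons distort the fitted interactions \citep{brinkman}, and a common signal can reproduce the second-order statistics of cross-excitation \citep{jung}. \citet{wang} posed the problem of learning a high-dimensional Hawkes network when the number of hidden nodes is unknown and may far exceed the number observed. Their estimator, hp-trim, builds on spectral deconfounding \citep{cevid}. Its error bound contains a term for the confounding bias, so it is informative when this bias is small relative to the effects of interest. They also checked their estimates by hiding some of the recorded neurons, and they left nonparametric transfer functions and nonlinear links as open problems.

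Other guarantees rely on special structure. \citet{mossel} recover the undirected graph among the observed nodes when degrees are bounded, weights are bounded below, and transfer functions jump at the origin. \citet{jin} identify latent nodes from rank constraints, assuming a common kernel shape and conditions on the paths that leave those nodes. \citet{matta} allow dense graphs, but for linear diffusions on Erd\H{o}s--R\'enyi networks. For Hawkes processes on such networks, \citet{delattre}, \citet{liu} and \citet{liuxu} estimate the connection probability when the number of nodes is known. \citet{dunn} partly remove the bias in a subsampled kinetic Ising model by a self-consistent correction. The shotgun design of \citet{soudry} records every neuron at some time. Finally, \citet{haehne} infer the size of a deterministic network from the rank of a matrix of repeated transients.

In this paper we reverse the check of \citet{wang}: instead of hiding more nodes, we extrapolate from the recorded nodes to the whole network. We assume that each node has many weak connections, of size at most $1/d$, and is recorded at random with an unknown probability $\pi$. Two observations drive the analysis. First, the recorded nodes carry a fraction $\pi$ of the confounding, so their contribution can be scaled up. Second, $\pi$ can be read from the same data. The autocorrelogram of a node near lag zero equals the variance of its intensity, and only the correct scaling makes the inputs of the node account for exactly that variance.

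Theorem~\ref{thm:main} shows that the resulting procedure estimates the number of nodes, the direct effects and the total effects. It needs no model for the graph and no knowledge of the links or kernel shapes. It also replaces the usual contraction condition by stability of the linearized network. Theorem~\ref{thm:lower} gives a matching lower bound for the direct effects, which applies to all estimators and not only to those based on correlations. For polynomially large networks and recording times, the two results show that recovering the graph among $p$ recorded nodes takes order $\log p$ recorded inputs per node and a recording time of order $d^2\log p$.

\section{Dense Hawkes Networks with Unobserved Components}\label{sec:model}

\subsection{The Nonlinear Hawkes Process}

Consider counting processes $N_1,\dots,N_n$ with intensities $\varphi_i(\mu_i+\sum_k\omega_{ik}*dN_k)$, where $\varphi_i$ is a \textit{link function} and $\omega_{ik}$ is a \textit{transfer function} that vanishes on $(-\infty,0]$. An \textit{operating point} is a solution of $\Lambda_i=\varphi_i(\mu_i+\sum_k\Lambda_k\int\omega_{ik})$. For bounded continuous links, one exists by Brouwer's theorem. Shifting the argument of each link, we write the intensities for $t>0$ as
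\begin{equation}\label{eq:model}
\lambda_i(t)=\phi_i(z_i(t)),\qquad
z_i(t)=\xi_i(t)+\sum_{k=1}^n\int_{(0,t)}\omega_{ik}(t-s)\{dN_k(s)-\Lambda_k\,ds\},
\end{equation}
with $\phi_i(0)=\Lambda_i$. The function $\xi_i$ is the effect of the history up to time $0$, which we treat as fixed.

The \textit{direct effect} of node $j$ on node $i$ is
\[
\beta_{ij}(t)=\phi_i'(0)\,\omega_{ij}(t).
\]
The factor $\phi_i'(0)$ fixes the scale, which is arbitrary when the link is unknown. The \textit{total effect} $\psi^s_{ij}(t)$ is the change in $\E\lambda_i(s+t)$ caused by inserting one extra event in node $j$ at time $s$, that is, by adding $\omega_{kj}(\cdot-s)$ to every $\xi_k$. It includes all paths through hidden nodes.

For matrices of functions or measures, $F*F'$ denotes the matrix product with entries multiplied by convolution, and $F^\dagger(t)=F(-t)^\top$. We write
\[
\|F\|_\infty=\max_{i,j}\sup_t|F_{ij}(t)|,\qquad
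\|F\|_r=\max_i\sum_j\|F_{ij}\|_1,\qquad \|F\|_c=\|F^\dagger\|_r .
\]
With $\Lambda=\operatorname{diag}(\Lambda_i)$, define
\begin{equation}\label{eq:Gamma}
\Psi=\sum_{m\ge1}\beta^{*m},\qquad
\Gamma=\Psi\Lambda+\Lambda\Psi^\dagger+\Psi*\Lambda\Psi^\dagger .
\end{equation}
The series converges locally uniformly, and $\Psi=\beta+\beta*\Psi=\beta+\Psi*\beta$. For linear links, $\Gamma$ is the covariance density of the stationary process \citep{hawkes}. For nonlinear networks it is the familiar linear response approximation \citep{trousdale,ocker}, whose error we bound in Lemma~\ref{lem:corr}.

\subsection{The Subsampled Hawkes Process}

We observe $N_i$ on $(0,T]$ only for $i$ in a set $\R$ of recorded nodes. The labels of these nodes are not used, and $n$ is unknown. From \eqref{eq:Gamma},
\begin{equation}\label{eq:WH}
\Gamma_{ij}(t)=\beta_{ij}(t)\Lambda_j+\sum_{k=1}^n(\beta_{ik}*\Gamma_{kj})(t)+\Lambda_i\Psi_{ji}(-t).
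\end{equation}
For $t>0$ the last term vanishes, and \eqref{eq:WH} is the Wiener--Hopf equation that \citet{bacry} use for fully observed networks. The obstacle is the sum over $k$, almost all of whose terms are hidden.

As an example, take two groups of $d$ nodes with $\phi_i(z)=1+z$ near zero. Let every node of the first group excite every node of the second through $e^{-t}/(4d)$. A connected pair has $\Gamma_{ij}(t)=e^{-t}/(4d)$ for $t>0$. Two nodes of the second group are not connected, but they have $\Gamma_{ij}(t)=e^{-|t|}/(32d)$. The spurious interaction has the same shape and order as a true one, however large $d$ is. A recorded fraction $\pi$ of the first group accounts for only a fraction $\pi$ of it.

\section{Estimating Causal Effects and the Number of Hidden Nodes}\label{sec:est}

\subsection{Reweighting the Wiener--Hopf equations}

Fix a small accuracy level $\eps>0$, which also serves as the bin width, and a multiple $H$ of $\eps$ with $\log(1/\eps)\le H\le1/\eps$. Let $\widehat\Lambda_i=N_i((0,T])/T$. For $t$ in a bin $J=((m-1)\eps,m\eps]\subset(0,2H]$, define the correlogram
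\[
\widehat\Gamma_{ij}(t)=\frac1{T\eps}\int_{(0,T]^2}\one\{u-s\in J\}\,dN_i(u)\,dN_j(s)-\widehat\Lambda_i\widehat\Lambda_j,
\qquad \widehat\Gamma_{ij}(-t)=\widehat\Gamma_{ji}(t).
\]
Let $b=(b_k)_{k\in\R}$ be functions that are constant on bins and vanish outside $(0,H]$. For a trial value $\alpha$ of the recorded fraction, put
\[
\Res_{ij}(t;b,\alpha)=\widehat\Gamma_{ij}(t)-b_j(t)\widehat\Lambda_j-\frac1\alpha\sum_{k\in\R}(b_k*\widehat\Gamma_{kj})(t).
\]
Given a tuning constant $\tau$, let $\mathcal B_i(\alpha,\tau)$ be the set of $b$ that satisfy
\begin{equation}\label{eq:LP}
\frac1\alpha\sum_{k\in\R}\|b_k\|_1\le\tau,\qquad
|\Res_{ij}(t;b,\alpha)|\le\frac{\tau\eps}d\quad\text{for all }j\in\R,\ 0<t\le2H .
\end{equation}
The residual is affine in $t$ on each bin, so finding a point of $\mathcal B_i(\alpha,\tau)$ is a finite linear program.

The weight $1/\alpha$ is that of \citet{horvitz}; a similar rescaling of population averages appears in \citet{delattre} and \citet{liu}. The form of the constraints follows the Dantzig selector \citep{candes} and its version for autoregressions \citep{han}.

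\subsection{Counting the hidden nodes}

If a node has no instantaneous effect on itself, then \eqref{eq:WH} with $j=i$ and $t\downarrow0$ becomes
\[
\Gamma_{ii}(0+)=\sum_{k=1}^n\int_0^\infty\beta_{ik}(u)\Gamma_{ik}(u)\,du .
\]
The left side can be estimated from node $i$ alone, while the recorded nodes supply a fraction $\pi$ of the right side. In the example, a node of the second group has $\Gamma_{ii}(0+)=1/(32d)$, and its recorded inputs explain about $\pi/(32d)$. This leads to a two-step procedure with tuning constants $\tau_1$ and $\tau_2$.
\begin{enumerate}
\item Let $i^*\in\R$ maximize $\widehat\Gamma_{ii}(0+)$. Let $\widehat\pi$ be the largest $\alpha\ge1/d$ of the form $(1+\eps)^{-m}$, $m=0,1,\dots$, for which $\mathcal B_{i^*}(\alpha,\tau_1)$ contains a $b$ with $b_{i^*}=0$ on $(0,\eps]$. Set $\widehat n=|\R|/\widehat\pi$.
\item For each $i\in\R$, choose any $\widehat\beta_{i\cdot}\in\mathcal B_i(\widehat\pi,\tau_2)$. For $0<t\le H$, set
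$\widehat\psi_{ij}(t)=\Res_{ji}(-t;\widehat\beta_{j\cdot},\widehat\pi)/\widehat\Lambda_j$.
\end{enumerate}
If a step cannot be carried out, all estimates are set to zero.

The idea of treating observed covariates as a random sample of the confounders is due to \citet{altonji}. \citet{oster} combines it with an assumed value for the variance that all confounders together would explain. For a point process, this variance can be measured.

\section{Theoretical Properties}\label{sec:theory}

We now give upper and lower bounds for the estimation error; the proofs are in Appendix~\ref{app:proofs}. Throughout, $B\ge1$ is a fixed constant, $d\le n$ is a positive integer, $T\ge1$ and $\ell=\log(nT)$.

\begin{Assumption}\label{a:link}
Each $\phi_i$ is twice continuously differentiable, with $1/B\le\phi_i\le B$, $|\phi_i'|\le B$ and $|\phi_i''|\le B$.
\end{Assumption}

The links may differ between nodes. By Lemma~\ref{lem:fluct}, the inputs $z_i$ stay near zero with high probability. Our error bounds for $\widehat n$ and $\widehat\beta$ therefore need these conditions only near zero, which covers linear and exponential links.

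\begin{Assumption}\label{a:dense}
Each $\omega_{ij}$ is continuously differentiable on $(0,\infty)$, and both $|\omega_{ij}(t)|$ and $|\omega_{ij}'(t)|$ are at most $w_{ij}e^{-t}$. Here $w_{ij}\le1/d$, and all row and column sums of $(w_{ij})$ are at most $B$.
\end{Assumption}

Thus $d$ plays the role of the number of inputs per node. The graph may have cycles, clusters or any other structure, and $n$ may be much larger than $d$. This is the dense confounding of \citet{wang}, applied to recorded and hidden nodes alike.

\begin{Assumption}\label{a:stable}
We have $\|\Psi\|_r\le B$ and $\|\Psi\|_c\le B$. Each $\xi_i$ is continuous, with $|\xi_i(t)|\le B\sqrt{\ell/d}\,e^{-t/2}$.
\end{Assumption}

Assumption~\ref{a:stable} says that the network starts near a linearly stable operating point. Appendix~\ref{app:stat} verifies it for stationary networks under a contraction condition. It also allows strong feedback: if $\beta_{ij}(t)=-Je^{-t}/n$, then $\|\Psi\|_r=J/(1+J)$ for every $J>0$.

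\begin{Assumption}\label{a:sample}
Nodes are recorded independently of each other and of the event times. Node $k$ is recorded with probability $\pi_k$, where $|\pi_k/\pi-1|\le\zeta\le1$ and $8/d\le\pi\le1$.
\end{Assumption}

The parameter $\zeta$ measures the departure from uniform sampling. The $\pi_k$ may depend on the wiring. We write $p=\pi n$ for the nominal number of recorded nodes.

\begin{Assumption}\label{a:count}
We have $\omega_{ii}(0+)=0$ for all $i$, and at least $n/B$ nodes satisfy $\sum_k\|\beta_{ik}\|_2^2\ge1/(Bd)$.
\end{Assumption}

Assumption~\ref{a:count} is used only to estimate $\pi$. Its second part says that a fixed share of the nodes do receive order $d$ inputs of size $1/d$. Some condition of this kind is needed, since nodes that interact with nothing carry no information about $n$.

Let $\err(\widehat\beta)=\max_{i,j\in\R}\sup_{t>0}|\widehat\beta_{ij}(t)-\beta_{ij}(t)|$, and define
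\begin{equation}\label{eq:rate}
\eps_*=\zeta+\sqrt{\frac{\log p}{\pi d}}+\left(\frac{d^2\ell}{T}\right)^{1/3}+\sqrt{\frac{\ell^3}{d}} .
\end{equation}

\begin{Theorem}\label{thm:main}
There are positive constants $\tau_1,\tau_2,c_0,C$, depending only on $B$, with the following property. Suppose that Assumptions~\ref{a:link}--\ref{a:count} hold and $\eps_*\le\eps\le c_0$. Then, with probability at least $1-p^{-2}$,
\begin{gather}
|\widehat\pi/\pi-1|\le C\eps,\qquad|\widehat n/n-1|\le C\eps,\label{eq:count}\\
\err(\widehat\beta)\le\frac{C\eps}{d},\qquad
\max_{i,j\in\R}\ \sup_{0\le s\le T}\ \sup_{0<t\le H}|\widehat\psi_{ij}(t)-\psi^s_{ij}(t)|\le\frac{C\eps}{d}.\label{eq:effects}
\end{gather}
If $\pi$ is known and used in place of $\widehat\pi$, then \eqref{eq:effects} holds without Assumption~\ref{a:count}.
\end{Theorem}

The effects and the confounding are both of order $1/d$, so $\eps$ is a relative error. The four terms of \eqref{eq:rate} come from nonuniform sampling, from the hidden nodes, from the finite recording time, and from the nonlinearity. The second term depends on $\pi d$, the number of recorded inputs per node. When $n$ is of order $d$, it is of order $\sqrt{\log p/p}$. In that case the number of nodes that must be recorded to reach a given accuracy does not grow with the size of the network.

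The choice of $\eps$ does not require knowing $\pi$ or $n$. Following \citet{lepskii}, run the procedure for all $\eps=c_02^{-m}\ge d^{-1/2}$. Keep the smallest $\eps$ whose $\widehat\beta$ is within $2C\eps'/d$ of the estimate at every larger $\eps'$. If $\eps_*\le c_0$, a union bound and the triangle inequality give $\err(\widehat\beta)\le6C\eps_*/d$ with probability at least $1-1/p$.

Our procedure uses only pairwise correlations, and one might hope that higher-order statistics and a long recording would remove the first two terms of \eqref{eq:rate}. The next result shows that no polynomial recording time does so.

\begin{Theorem}\label{thm:lower}
Let $B$ exceed a sufficiently large absolute constant, and let $\gamma>1$. There are $c,d_0>0$, depending only on $\gamma$, such that the following holds whenever
\[
d\ge d_0,\qquad 2d\le n\le d^\gamma,\qquad T\le d^\gamma,\qquad 8/d\le\pi\le1/4 .
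\]
Put $L=\log(n/d)$. For every estimator $\widehat\beta$, even one that knows $n$ and $\pi$, there is a model satisfying Assumptions~\ref{a:link}--\ref{a:count} under which
\[
\err(\widehat\beta)\ge\frac cd\min\left\{1,\ \zeta+\sqrt{\frac{L}{\pi d}}+\left(\frac{d^2L}{T}\right)^{1/3}\right\}
\]
with probability at least $1-\exp(-c\sqrt{n/d})$. The term involving $T$ remains even if the estimator is also given all hidden event times.
\end{Theorem}

\begin{Corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose also that $n\ge d^{1+1/\gamma}$ and $\pi\le\ell^{-2}$. Then, up to factors depending only on $B$ and $\gamma$,
\[
\inf_{\widehat\beta}\ \sup\ \E\err(\widehat\beta)\asymp\frac1d\min\left\{1,\ \zeta+\sqrt{\frac{\log p}{\pi d}}+\left(\frac{d^2\log p}{T}\right)^{1/3}\right\},
\]
where the supremum is over the models satisfying Assumptions~\ref{a:link}--\ref{a:count}.
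\end{Corollary}

Edge selection requires a lower bound on the strength of the edges.

\begin{Assumption}\label{a:min}
Every nonzero $\beta_{ij}$ satisfies $\sup_t|\beta_{ij}(t)|\ge\beta_{\min}/d$.
\end{Assumption}

Let $S=\{(i,j)\in\R^2:\beta_{ij}\ne0\}$ and $\widehat S=\{(i,j)\in\R^2:\sup_t|\widehat\beta_{ij}(t)|>\beta_{\min}/(2d)\}$.

\begin{Theorem}\label{thm:select}
(a) Under the conditions of Theorem~\ref{thm:main} and Assumption~\ref{a:min} with $\beta_{\min}>2C\eps$, we have $\Prob(\widehat S=S)\ge1-p^{-2}$.

(b) In the setting of Theorem~\ref{thm:lower}, suppose that $\pi d\le L$ or $T\le d^2L$. Then every estimator of $S$ is wrong with probability at least $1-\exp(-c\sqrt{n/d})$ under some model satisfying Assumptions~\ref{a:link}--\ref{a:min} with $\beta_{\min}=c$.
\end{Theorem}

In the regime of Corollary~\ref{cor:minimax}, with $\zeta=0$ and a small fixed $\beta_{\min}$, the directed graph among the recorded nodes can therefore be recovered if and only if $\pi d\gtrsim\log p$ and $T\gtrsim d^2\log p$.

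\section{Discussion}\label{sec:disc}

In a dense network, randomizing which nodes are recorded can take the place of intervening on them. The recorded nodes reveal how many others are hidden and stand in for them in the estimating equations. Theorem~\ref{thm:lower} also has a consequence for design. Once the term involving $T$ is dominated, the worst-case error can be reduced in order only by recording more nodes or by sampling them more evenly, unless the recording is superpolynomially long.

The assumptions limit the scope of these conclusions. Every connection must be weak, so our setting complements that of \citet{wang}, who allow strong edges among the observed nodes. In particular, we do not cover refractoriness or other strong self-effects, which would also obscure the autocorrelogram used for counting. All confounders must belong to the population being sampled, and the network must remain near a stable operating point. We have proved optimality for the direct effects but not for $\widehat n$, and we have not studied the procedure numerically. Allowing strong self-effects seems the most useful next step for applications to spike trains.

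\appendix

\section{Additional Details on Stationary Networks}\label{app:stat}

Suppose that Assumptions~\ref{a:link} and~\ref{a:dense} hold, that $|\phi_i'|\le1$ and $\ell\le d$, and that $\|\omega\|_r,\|\omega\|_c\le\rho<1$. Then $\|\Psi\|_r,\|\Psi\|_c\le\rho/(1-\rho)$, and a stationary version of the process exists \citep{bremaud}. We check that its history satisfies the bound on $\xi$, with a larger $B$, with probability at least $1-(nT)^{-2}$. Theorem~\ref{thm:main} then applies conditionally on this history.

Let $dM=dN-\lambda\,dt$, and let $\|\cdot\|$ be the $L^{3\ell}(\Prob)$ norm. Integrating over the whole past, $z=\omega*dM+\omega*(\lambda-\Lambda)$. Since $\sum_kw_{ik}^2\le B/d$, Lemma~\ref{lem:bern} below gives $\|(\omega*dM)_i(t)\|\le C\sqrt{\ell/d}$. Because $|\lambda_i-\Lambda_i|\le\min(|z_i|,B)$, stationarity yields $\max_i\|z_i(t)\|\le C\sqrt{\ell/d}/(1-\rho)$. The same two bounds, applied to
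\[
\xi_i'(t)=\sum_k\int_{(-\infty,0]}\omega_{ik}'(t-s)\{dM_k(s)+(\lambda_k(s)-\Lambda_k)\,ds\},
\]
give $\|\xi_i'(t)\|\le C'\sqrt{\ell/d}\,e^{-t}$. Finally, $\sup_te^{t/2}|\xi_i(t)|\le\int_0^\infty e^{s/2}|\xi_i'(s)|\,ds$. Markov's inequality and a union bound over $i$ complete the check.

\section{Proof of Main Results}\label{app:proofs}

Write $a=1/d$. Until the end of the proof of Theorem~\ref{thm:main}, Assumptions~\ref{a:link}--\ref{a:sample} hold and $\eps_*\le\eps\le c_0$, with $c_0$ sufficiently small. Thus
\begin{equation}\label{eq:small}
a\ell^3\le\eps^2,\qquad \ell/T\le a^2\eps^3,\qquad (a/\pi)\log p\le\eps^2,\qquad\zeta\le\eps,\qquad p\ge\eps^{-2}.
\end{equation}
The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $B$ unless stated otherwise. Bounds on vectors and matrices are entrywise. A bound holds \textit{with overwhelming probability} (w.o.p.) if, for each fixed $A$, it holds with probability at least $1-(nT)^{-A}$ when the constants and $c_0$ may depend on $A$. Such bounds can be combined over a number of instances that is polynomial in $nT$. At the end we take $A=3$.

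For a matrix of functions $F$, let $x_{ij}(F)=\|F_{ij}\|_1+\mathrm{TV}(F_{ij})$, where TV is the total variation on $\mathbb R$. Call $F$ \textit{diffuse} if $x_{ij}(F)\le Ca$ and the row and column sums of $x(F)$ are at most $C$. We use three elementary facts. A diffuse matrix satisfies $\|F\|_\infty\le Ca$. Its convolution, on either side, with a matrix of bounded row and column norms is diffuse. The convolution of two diffuse matrices is $Ca$-Lipschitz. It follows that $\beta$, $\Psi$ and $\Gamma$ are diffuse, and that they are $Ca$-Lipschitz on each open half-line.

We construct the process from independent unit-rate Poisson measures $\Pi_k$ on $(0,\infty)\times[0,B]$, letting $N_k$ count the points $(s,y)$ of $\Pi_k$ with $y\le\lambda_k(s)$. Put $dM=dN-\lambda\,dt$. By Poisson tail bounds, the following event $\mathcal G$ holds w.o.p. Within $[0,2T]$, each $\Pi_k$ has at most $C\ell$ points in every time interval of length $1$, and $\sum_k\Pi_k$ has at most $C\ell$ points in every time interval of length $1/n$. Moreover, each $\Pi_k$ has at most $2BT$ points up to time $T$.

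We first state Bernstein's inequality for martingales, and then prove five lemmas.

\begin{Lemma}[\citet{geer}]\label{lem:bern}
Let $W$ be a local martingale started at zero, with jumps bounded by $\eta$. Then $\Prob(|W_t|\ge\sqrt{2vx}+2\eta x,\ \langle W\rangle_t\le v)\le2e^{-x}$ for all $t,v,x>0$.
\end{Lemma}

\begin{Lemma}\label{lem:noise}
Let $W_k(t)=\int_0^t\!\int_0^B\sigma_k(s,y)\{\Pi_k(ds,dy)-ds\,dy\}$, where $\sigma_k$ is predictable, $|\sigma_k|\le1$ and $\int|\sigma_k(s,y)|\,dy\le\delta$. Then w.o.p., with $C$ independent of $\delta$,
\[
\max_i\sup_{t\le2T}|(\omega*dW)_i(t)|\le C(\sqrt{a\delta\ell}+a\ell).
\]
\end{Lemma}

\begin{proof}
For fixed $i$ and $t$, the convolution is the terminal value of a martingale with jumps at most $a$ and bracket at most $\delta\sum_kw_{ik}^2\le Ba\delta$. Lemma~\ref{lem:bern} gives the bound at all multiples of $1/n$. Moreover,
\[
(\omega*dW)_i(t)=\sum_k\omega_{ik}(0+)W_k(t-)+\int_0^t(\omega'*dW)_i(s)\,ds .
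\]
On $\mathcal G$, this changes by at most $Ca\ell+C\ell/n\le Ca\ell$ over an interval of length $1/n$.
\end{proof}

Let $G=\operatorname{diag}(\phi_i'(0))$ and $f_i(x)=\phi_i(x)-\Lambda_i-\phi_i'(0)x$. With $r_i=f_i(z_i)$,
\begin{equation}\label{eq:lin}
dN-\Lambda\,dt=dM+(Gz+r)\,dt,\qquad |f_i(x)-f_i(x')|\le B\max(|x|,|x'|)\,|x-x'| ,
\end{equation}
where $\Lambda\,dt$ denotes the vector $(\Lambda_i\,dt)$. We compare the network with two modifications driven by the same Poisson measures. In the first, the term $k=j$ is deleted from every sum in \eqref{eq:model}. Its inputs $z^{(j)}$ are independent of $\Pi_j$, as in the usual leave-one-out argument. In the second, an extra event is inserted in node $j$ at a fixed time $s\in[0,T]$. A tilde denotes either modification.

\begin{Lemma}\label{lem:fluct}
For each such modification, w.o.p.\ and uniformly on $[0,2T]$,
\[
|z|\le C\sqrt{a\ell},\qquad|\widetilde z-z|\le Ca\ell,\qquad|r|+|\widetilde r|\le Ca\ell,\qquad|\widetilde r-r|\le Ca\eps .
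\]
\end{Lemma}

\begin{proof}
Suppose that locally bounded functions on $[0,\infty)$ satisfy $x=y+\omega*Gx$. Then $Gx=Gy+\Psi*Gy$, so Assumption~\ref{a:stable} gives
\begin{equation}\label{eq:bibo}
\max_i\sup_{[0,t]}|x_i|\le C\max_i\sup_{[0,t]}|y_i| .
\end{equation}
Let $Z(t)=\max_i\sup_{[0,t]}|z_i|$. By \eqref{eq:lin}, $z=(\xi+\omega*dM+\omega*r)+\omega*Gz$. Hence \eqref{eq:bibo} and Lemma~\ref{lem:noise} with $\delta=B$ give, w.o.p.,
\[
Z(t)\le C_1\sqrt{a\ell}+C_1Z(t)^2\qquad(t\le2T).
\]
Thus $Z$ avoids the interval $(2C_1\sqrt{a\ell},\,1/(2C_1)]$. For small $c_0$, it starts below this interval, and its jumps, which are at most $a$, are too small to cross it. This proves the first bound.

The difference $\Delta=\widetilde z-z$ satisfies
\[
\Delta=h+\omega*d(\widetilde M-M)+\omega*(\widetilde r-r)+\omega*G\Delta,
\]
where $h_i=-\omega_{ij}*(d\widetilde N_j-\Lambda_jdt)$ for the first modification and $h_i=\omega_{ij}(\cdot-s)$ for the second. In both cases $|h|\le Ca\ell$ on $\mathcal G$. Let $D(t)=\max_i\sup_{[0,t]}|\Delta_i|$, which is left-continuous and adapted. For a constant $K$, apply Lemma~\ref{lem:noise} with $\delta=BKa\ell$ and
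\[
\sigma_k(t,y)=\bigl(\one\{y\le\widetilde\lambda_k(t)\}-\one\{y\le\lambda_k(t)\}\bigr)\one\{D(t)\le Ka\ell\}.
\]
Together with \eqref{eq:lin} and \eqref{eq:bibo}, this shows that w.o.p.\ every $t\le2T$ with $D(t)\le Ka\ell$ satisfies
\[
D(t)\le C_2(1+\sqrt K)a\ell+C_2(\sqrt{a\ell}+Ka\ell)Ka\ell,
\]
where $C_2$ does not depend on $K$. Taking $K$ large and then $c_0$ small makes the right side at most $Ka\ell/2$. Since $D(0)=0$ and the jumps of $D$ are at most $2a$, we obtain $D(2T)\le Ka\ell/2$. The last two bounds follow from \eqref{eq:lin} and $(a\ell)^{3/2}\le a\eps$.
\end{proof}

\begin{Lemma}\label{lem:corr}
We have $|\psi^s(t)-\Psi(t)|\le Ca\eps$ for $0\le s\le T$ and $0<t\le H$. Moreover, w.o.p., for all nodes $i,j$,
\[
|\widehat\Lambda_i-\Lambda_i|\le Ca\ell,\qquad|\widehat\Gamma_{ij}(t)-\Gamma_{ij}(t)|\le Ca\eps\quad(0<|t|\le2H).
\]
\end{Lemma}

\begin{proof}
\textit{Total effects.} For the second modification, $\widetilde\lambda-\lambda=G\Delta+\widetilde r-r$ and $\E\Delta_i(s+t)=(\omega+\omega*\psi^s)_{ij}(t)$. We always have $|\widetilde r-r|\le2B|\Delta|$, and domination by the $\Pi_k$ gives $\E\Delta_i(s+t)^2\le C$. By Lemma~\ref{lem:fluct}, and Cauchy--Schwarz on its exceptional event, $\E|\widetilde r-r|\le Ca\eps$ on $[0,2T]$. Hence $\psi^s=\beta+\beta*\psi^s+O(a\eps)$ on $(0,H]$. Convolving with $I\delta_0+\Psi$ proves the first claim.

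\textit{Rates.} Let $X=(dN-\Lambda\,dt)\one_{(0,T]}$ and $U=X-\beta*X$, so that $X=(I\delta_0+\Psi)*U$. By \eqref{eq:lin},
\[
U=U^0+\theta\,dt,\qquad U^0=(dM+r\,dt)\one_{(0,T]},\qquad\theta=G\xi\one_{(0,T]}-(\beta*X)\one_{(T,\infty)} .
\]
On $\mathcal G$ we have $\|\theta_i\|_1\le C\ell$. Lemmas~\ref{lem:bern} and~\ref{lem:fluct} give $|U(\mathbb R)|\le C(\sqrt{T\ell}+Ta\ell+\ell)\le CTa\ell$ w.o.p. Since $X_i(\mathbb R)=T(\widehat\Lambda_i-\Lambda_i)$, the bound on the rates follows.

\textit{The measure $U$ is nearly white.} Let $Q=T^{-1}U*U^\dagger-\widehat\Lambda\delta_0$. We claim that w.o.p.
\begin{equation}\label{eq:white}
|Q(J)|\le Ca\eps^2\quad\text{for every interval $J$ of length at most $\eps$.}
\end{equation}
Each $|U_i|$ has mass at most $C\ell$ on unit intervals. The terms that involve $\theta$ therefore contribute at most $C\ell^2/T\le Ca\eps^2$, and we may replace $U$ by $U^0$. After this replacement, $Q=Q^\dagger$ is supported on $[-T,T]$. Each of its entries is the sum of a nonnegative measure with no atom at zero, which counts pairs of distinct events, and a measure with density bounded by $C$. By inner and outer approximation, it suffices to treat open intervals $J\subset(0,T+1)$ of length at most $2\eps$ with endpoints in $T^{-1}\mathbb Z$. There are polynomially many of these. For such a $J$, expand
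\[
TQ_{ij}(J)=\iint\one\{t-s\in J\}\,U^0_i(dt)\,U^0_j(ds)
\]
into four terms. We bound each by $CTa\eps^2$, using \eqref{eq:small}.

The term with two factors $r$ is at most $CT\eps(a\ell)^2$.

Each mixed term has the form $\int_0^T\{\int_{(s\pm J)\cap(0,T]}r_k(t)\,dt\}\,dM_l(s)$. By Lemma~\ref{lem:fluct}, replacing $r_k$ by $r_k^{(l)}=f_k(z_k^{(l)})$ costs at most $CTa\eps^2$. Next replace $M_l$ by the compensated count of the points of $\Pi_l$ with $y\le\Lambda_l$. The two martingales differ only within the strip $|y-\Lambda_l|\le C\sqrt{a\ell}$, so their difference has total variation at most $CT\sqrt{a\ell}$ w.o.p. This replacement costs at most $CT\eps(a\ell)^{3/2}$. The integrand is now independent of $\Pi_l$, and w.o.p.\ it is bounded by $C\eps a\ell$. Conditioning on the other Poisson measures, Lemma~\ref{lem:bern} bounds what remains by $C\eps a\ell\sqrt{T\ell}\le CT\eps a^2\ell$.

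The last term is $\int_0^TY\,dM_i$, where $Y(t)=M_j((t-J)\cap(0,T])$ is predictable. On $\mathcal G$ we have $|Y|\le C\ell$. Let $P_m$ count the points of $\Pi_j$ in the $m$th time cell of length $\eps$, for $m\le\lceil T/\eps\rceil$. The set $t-J$ meets at most three cells, so $\int_0^TY^2dt\le C\eps\sum_mP_m^2+CT\eps^2$. The independent variables $\min(P_m,C\ell)^2$ have mean and variance at most $C\eps$. Bernstein's inequality gives $\sum_mP_m^2\le C(T+\ell^3)\le CT$ w.o.p. Lemma~\ref{lem:bern}, applied with $Y$ truncated at $C\ell$, bounds the term by $C(\sqrt{T\eps\ell}+\ell^2)\le CTa\eps^2$. This proves \eqref{eq:white}.

\textit{Correlograms.} We have
\[
T^{-1}X*X^\dagger=(I\delta_0+\Psi)*(\widehat\Lambda\delta_0+Q)*(I\delta_0+\Psi)^\dagger .
\]
Evaluate the $(i,j)$ entry on a bin $J\subset(0,2H]$. By \eqref{eq:white}, the bound $\|\Psi\|_r\le B$ and the bound on the rates, the right side is $\int_J\Gamma_{ij}+O(a\eps^2)$. Expanding $X$ shows that for $t\in J$ the left side equals
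\[
\eps\bigl\{\widehat\Gamma_{ij}(t)+(\widehat\Lambda_i-\Lambda_i)(\widehat\Lambda_j-\Lambda_j)+O(H\ell/T)\bigr\},
\]
where the last term comes from times within $2H$ of $0$ or $T$. Both corrections in the braces are $O(a\eps)$. The Lipschitz property of $\Gamma$ and the symmetry $\Gamma=\Gamma^\dagger$ finish the proof.
\end{proof}

Let $v_k=\one\{k\in\R\}/\pi$ and $V=\operatorname{diag}(v_k)$.

\begin{Lemma}\label{lem:sample}
With probability at least $1-p^{-3}$, we have $\bigl||\R|/p-1\bigr|\le C\eps$ and, for all $i,j\in\R$ and all $F,F'\in\{\beta,\beta^\dagger,\Psi,\Lambda\Psi^\dagger,\Gamma\}$,
\begin{equation}\label{eq:sample}
\sum_kv_k\{w_{ik}+x_{ik}(F)+x_{ki}(F)\}\le C,\qquad
\sup_{|t|\le2H}\bigl|\{F*(V-I)F'\}_{ij}(t)\bigr|\le Ca\eps .
\end{equation}
\end{Lemma}

\begin{proof}
Let $y_k$ be fixed numbers with $|y_k|\le Ca$ and $\sum_k|y_k|\le C$. Consider $\sum_k(v_k-1)y_k$, conditionally on $i,j\in\R$. The terms $k=i,j$ contribute at most $Ca/\pi$. The other terms are independent and bounded by $Ca/\pi$, and their sum has mean $O(\zeta)$ and variance $O(a/\pi)$. By Bernstein's inequality and \eqref{eq:small}, the whole sum is $O(\eps)$ with conditional probability at least $1-p^{-8}$. The same holds without conditioning, and $y_k=1/n$ gives the claim about $|\R|$.

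Apply this bound to the summands in the first part of \eqref{eq:sample}. Apply it also to $y_k=a^{-1}(F_{ik}*F'_{kj})(t)$ at the multiples $t$ of $\eps$ in $[-2H,2H]$, of which there are at most $5p$. Since $\sum_{i,j}\Prob(i,j\in\R)\le5p^2$, the total failure probability is at most $Cp^{-5}\le p^{-3}$. The bound extends to all $|t|\le2H$, because the function in \eqref{eq:sample} has Lipschitz constant at most $Ca\sum_k(v_k+1)x_{ik}(F)\le Ca$.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:corr} and~\ref{lem:sample}. Let $\bar\beta_{ij}$ vanish outside $(0,H]$ and equal $\beta_{ij}((m-1)\eps+)$ on the $m$th bin. Since $e^{-H}\le\eps$,
\begin{equation}\label{eq:step}
\|\bar\beta_{ij}-\beta_{ij}\|_\infty+\|\bar\beta_{ij}-\beta_{ij}\|_1\le C\eps w_{ij}.
\end{equation}

\begin{Lemma}\label{lem:invert}
For each $K\ge1$ there is a constant $\tau(K)$ with the following property. If $K\eps\le1$ and $\pi\le\alpha\le(1+K\eps)\pi$, then $(\bar\beta_{ik})_{k\in\R}\in\mathcal B_i(\alpha,\tau(K))$ for all $i\in\R$. Moreover, any choice of $\widehat\beta_{i\cdot}\in\mathcal B_i(\alpha,\tau(K))$, with $\widehat\psi$ computed using $\alpha$, satisfies \eqref{eq:effects} with a constant depending on $B$ and $K$.
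\end{Lemma}

\begin{proof}
In this proof constants may depend on $K$, and we replace $V$ by $(\pi/\alpha)V$. This preserves \eqref{eq:sample}. All bounds refer to entries in $\R\times\R$. By Lemma~\ref{lem:corr} and \eqref{eq:step}, and then by \eqref{eq:sample} and \eqref{eq:WH},
\begin{equation}\label{eq:feas}
\widehat\Gamma-\bar\beta\widehat\Lambda-\bar\beta*V\widehat\Gamma
=\Gamma-\beta\Lambda-\beta*V\Gamma+O(a\eps)=\Lambda\Psi^\dagger+O(a\eps)
\end{equation}
on $[-H,2H]\setminus\{0\}$. Since $\Psi^\dagger$ vanishes at positive lags and $\|\bar\beta V\|_r\le C$, the first claim follows.

Let $e=\widehat\beta-\bar\beta$. It is supported on $(0,H]$ and satisfies $\|eV\|_r\le C$. Subtracting the constraints \eqref{eq:LP} gives $e\widehat\Lambda+e*V\widehat\Gamma=O(a\eps)$ on $(0,2H]$. As $|\widehat\Gamma|\le Ca$ and $\widehat\Lambda_j\ge1/(2B)$, this implies $\|e\|_\infty\le Ca$. Therefore
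\[
\rho=e\Lambda+e*V\Gamma
\]
is $O(a\eps)$ on $(0,2H]$ and $O(a)$ on $\mathbb R$.

We invert this relation using the two Wiener--Hopf factors of the complete network, restricted to the sample. For $0<t\le H$, splitting the integral at $s=H$ gives
\[
(\rho*V\beta^\dagger)(t)=\int_0^\infty\rho(t+s)V\beta(s)^\top ds=O(a\eps)+O(ae^{-H})=O(a\eps).
\]
The adjoint of \eqref{eq:WH} reads $\Gamma-\Lambda\beta^\dagger-\Gamma*\beta^\dagger=\Psi\Lambda$. With $y=e+e*V\Psi$, it yields
\[
\rho-\rho*V\beta^\dagger=y\Lambda-e*V\{\Gamma*(V-I)\beta^\dagger\}.
\]
By \eqref{eq:sample} and $\|eV\|_r\le C$, the last term is $O(a\eps)$ on $(0,H]$. Hence $y=O(a\eps)$ on $(0,H]$, and $y$ vanishes on $(-\infty,0]$. Next, $\Psi=\beta+\Psi*\beta$ gives
\[
y-y*V\beta=e-e*V\{\Psi*(V-I)\beta\}.
\]
On $(0,H]$, the left side is $O(a\eps)$ because $\|V\beta\|_c\le C$, and the last term is $O(a\eps)$ by \eqref{eq:sample}. Thus $\|e\|_\infty\le Ca\eps$, and \eqref{eq:step} gives the bound on $\err(\widehat\beta)$.

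Finally, on $[-H,0)$ we have $|e*V\widehat\Gamma|\le\|e\|_\infty\|V\Gamma\|_c+Ca\eps\le Ca\eps$. So \eqref{eq:feas} holds there with $\widehat\beta$ in place of $\bar\beta$. This says that $\widehat\Lambda_j\widehat\psi_{ij}(t)=\Lambda_j\Psi_{ij}(t)+O(a\eps)$ for $0<t\le H$, and Lemma~\ref{lem:corr} completes the proof.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}:
Take $\tau_1=\tau(1)$. We show that $\pi\le\widehat\pi\le(1+K\eps)\pi$ for a constant $K\ge1$ that depends only on $B$. Lemma~\ref{lem:sample} then gives \eqref{eq:count}, and Lemma~\ref{lem:invert} with $\tau_2=\tau(K)$ gives \eqref{eq:effects}. The statement for known $\pi$ is Lemma~\ref{lem:invert} with $\alpha=\pi$.

Write $i=i^*$. By Assumption~\ref{a:count}, $\bar\beta_{ii}=0$ on $(0,\eps]$. The grid of trial values has a point in $[\pi,(1+\eps)\pi]$, so Lemma~\ref{lem:invert} shows that $\widehat\pi\ge\pi$.

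We next bound $\sigma^2=\Gamma_{ii}(0+)$ from below. For every node $k$ we have $\Psi_{kk}(0+)=\beta_{kk}(0+)=0$, so $\Gamma_{kk}(0+)=\sum_l\Lambda_l\|\Psi_{kl}\|_2^2$. The identity $\beta=\Psi-\Psi*\beta$, Young's inequality and the Schur test give $\sum_l\|\beta_{kl}\|_2^2\le C\sum_l\|\Psi_{kl}\|_2^2$. Hence at least $n/B$ nodes have $\Gamma_{kk}(0+)\ge ca$. One of them is recorded, except with probability at most $e^{-p/(2B)}\le p^{-3}$. The choice of $i^*$ and Lemma~\ref{lem:corr} then give $\sigma^2\ge ca$, with a smaller $c$.

For vectors $f=(f_k)_{k\in\R}$ of square-integrable functions on $(0,H]$, define
\[
\langle f,f'\rangle=\sum_{k\in\R}\int_0^Hf_kf_k',\qquad
(\mathcal Af)_j=\pi\Lambda_jf_j+\sum_{k\in\R}f_k*\Gamma_{kj}\quad\text{on }(0,H].
\]
The operator $\mathcal A$ is symmetric because $\Gamma=\Gamma^\dagger$. It is also nearly positive. Indeed, let $h_j=f_j+\pi^{-1}\sum_{k\in\R}f_k*\Psi_{kj}$ on $\mathbb R$. Treating $f$ as a row vector and using \eqref{eq:Gamma},
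\[
0\le\pi\sum_{j\in\R}\Lambda_j\|h_j\|_2^2=\langle f,\mathcal Af\rangle+\bigl[f*\{\Psi*(V-I)\Lambda\Psi^\dagger\}*f^\dagger\bigr](0).
\]
By \eqref{eq:sample}, it follows that
\begin{equation}\label{eq:pos}
\langle f,\mathcal Af\rangle\ge-Ca\eps\Bigl(\sum_k\|f_k\|_1\Bigr)^2 .
\end{equation}

Now take $f=\bar\beta_{i\cdot}/\pi$ and $\widehat f=b/\widehat\pi$, where $b$ is the vector found in the first step of the procedure. Let $g_j$ be the restriction of $\Gamma_{ij}$ to $(0,H]$. Both $\sum_k\|f_k\|_1$ and $\sum_k\|\widehat f_k\|_1$ are at most $\tau_1$, and \eqref{eq:LP} forces $|b|\le Ca$. By Lemma~\ref{lem:corr}, the constraints therefore give, uniformly on $(0,H]$,
\begin{equation}\label{eq:two}
g=\mathcal Af+O(a\eps),\qquad g=\mathcal A\widehat f+(\widehat\pi-\pi)\Lambda\widehat f+O(a\eps).
\end{equation}
Both $f_i$ and $\widehat f_i$ vanish on $(0,\eps]$. Let $t\downarrow0$ in coordinate $i$ of \eqref{eq:two} and use $\Gamma_{ki}(-u)=\Gamma_{ik}(u)$. This gives
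\begin{equation}\label{eq:var}
\langle f,g\rangle=\sigma^2+O(a\eps),\qquad\langle\widehat f,g\rangle=\sigma^2+O(a\eps).
\end{equation}
Combining \eqref{eq:two} and \eqref{eq:var},
\begin{align*}
\langle f-\widehat f,\mathcal A(f-\widehat f)\rangle
&=\langle f,\mathcal Af\rangle-2\langle\widehat f,\mathcal Af\rangle+\langle\widehat f,\mathcal A\widehat f\rangle\\
&=\sigma^2-2\sigma^2+\sigma^2-(\widehat\pi-\pi)\langle\widehat f,\Lambda\widehat f\rangle+O(a\eps).
\end{align*}
Thus \eqref{eq:pos} yields $(\widehat\pi-\pi)\langle\widehat f,\widehat f\rangle\le Ca\eps$. On the other hand, \eqref{eq:sample} gives $\langle g,g\rangle\le Ca\sum_{k\in\R}\|\Gamma_{ik}\|_1\le Ca\pi$. By \eqref{eq:var} and Cauchy--Schwarz, for small $c_0$,
\[
\langle\widehat f,\widehat f\rangle\ge\frac{\langle\widehat f,g\rangle^2}{\langle g,g\rangle}\ge\frac{ca}{\pi}.
\]
Hence $\widehat\pi-\pi\le K\eps\pi$. The exceptional events have total probability at most $3p^{-3}\le p^{-2}$. \qed

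\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}}:
Constants in this proof may depend on $\gamma$. Fix a continuously differentiable probability density $\kappa$ on $\mathbb R$ that is supported in $[0,1]$. Put $C_\kappa=e^2\max(\|\kappa\|_\infty,\|\kappa'\|_\infty)$ and $b=a/(24C_\kappa)$. All nodes have $\xi_i=0$ and the same smooth, $1$-Lipschitz link $\phi$, with values in $[1/4,2]$ and with $\phi(z)=1+z$ for $|z|\le1/2$. Thus $\Lambda_i=1$ and $\beta=\omega$.

Form $\lfloor n/(2d)\rfloor$ blocks of $d$ nodes, with no edge entering or leaving a block. Place the remaining nodes on a cycle, and give each of them the transfer function $b\kappa$ from itself and from its $d-1$ predecessors. Every nonzero transfer function used here vanishes at $0+$ and admits the envelope $w_{ij}=C_\kappa b$. All row and column sums of $(w_{ij})$ are then at most $1/24$. So Assumptions~\ref{a:link}--\ref{a:stable} and~\ref{a:count} hold once $B$ exceeds an absolute constant.

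Each block has $u=\lceil1/\pi\rceil\le d/4$ \textit{sources}, which receive no input, and $u$ \textit{targets}, which send no output. These nodes are recorded with probability $\pi$. Let $\mathcal E$ be the event that exactly one source and exactly one target of the block are recorded. Then $\Prob(\mathcal E)=\{u\pi(1-\pi)^{u-1}\}^2\ge1/16$.

\textit{Step 1: reduction to one block.} We draw the blocks independently from a prior. On $\mathcal E$, a fair coin $\sigma\in\{0,1\}$ will decide whether the transfer function between the recorded pair is zero or is a fixed function of height $g$. Let $P_\sigma$ be the law, restricted to $\mathcal E$, of the data from the block together with any side information that we choose to reveal. Put $\ov(P_0,P_1)=\int\min(dP_0,dP_1)$. An estimator with $\err(\widehat\beta)<g/2$ determines the coin in every block where $\mathcal E$ occurs. By independence, the probability of doing so is at most $\{1-\ov(P_0,P_1)/2\}^{\lfloor n/(2d)\rfloor}$. It therefore suffices to give, for each term in the bound, a prior with $g$ of the required order and
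\begin{equation}\label{eq:overlap}
\ov(P_0,P_1)\ge ce^{-L/2}.
\end{equation}
We use three standard facts about probability laws \citep[Section~2.4]{tsybakov}. Their overlap is at least half their squared Hellinger affinity. The affinity is multiplicative over products. The squared affinity is at least $e^{-\mathrm{KL}}$, with the Kullback--Leibler divergence taken in either order.

\textit{Step 2: recording time.} Let $h=\min\{1,(d^2L/T)^{1/3}\}$. Independently and with probability $1/2$, connect each source to each target through $bh\kappa(t/h)$, so that $g\ge bh$. The other nodes of the block are isolated, and all $\pi_k$ equal $\pi$. Reveal all event times, and all connections except that of the recorded pair. Given the sources, the recorded target is a Poisson process, and no other node depends on the coin. Since $\phi\ge1/4$, the divergence conditional on $\mathcal E$ is at most $4Tb^2h^3\|\kappa\|_2^2\le L/2$. This proves \eqref{eq:overlap} for the term involving $T$, and also the last sentence of the theorem.

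\textit{Step 3: replacing an edge by relays.} For the other two terms we use moment matching, in the spirit of \citet{lns}. Let $K=\lceil\gamma\rceil+1$, and define the integers $\nu_r=(-1)^{r-1}\binom Kr K!/r$ for $1\le r\le K$. The $K$th finite difference annihilates polynomials of degree less than $K$, so
\begin{equation}\label{eq:moments}
\sum_r\nu_rr=K!,\qquad\sum_r\nu_rr^k=0\quad(2\le k\le K).
\end{equation}
Let $m=\lfloor d/(4K)\rfloor$ and $\eta_r=rb/K$. Give each block $2m$ \textit{candidates} of each type $r$, and leave its remaining nodes isolated. An \textit{active} candidate of type $r$ receives $b\kappa$ from every source and sends $\eta_r\kappa$ to every target. An inactive candidate is isolated. Put
\[
\eps_1=\min\bigl\{1,\max(\zeta,\sqrt{L/(\pi d)})\bigr\},\qquad D=\lfloor c_1\eps_1d\rfloor,\qquad\theta=D\sum_r\nu_r\eta_r=Db(K-1)! .
\]
Choose $c_1$ so small that $|D\nu_r|\le\eps_1m/2$ for all $r$; then $\theta\le1$. Since $\eps_1\ge d^{-1/2}$, we have $D\ge c\eps_1d$ for large $d$. The two hypotheses are as follows.
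\begin{itemize}
\item If $\sigma=0$, exactly $m+D\nu_r$ candidates of type $r$ are active, and there is no edge from a source to a target.
\item If $\sigma=1$, exactly $m$ candidates of each type are active, and every source sends $b\theta\,\kappa*\kappa$ to every target.
\end{itemize}
In both cases the active sets are chosen uniformly at random. Note that $g\ge b\theta/2\ge c\eps_1/d$. We reveal the event times of all sources. We also reveal the \textit{pattern}, which lists the recorded candidates and says which of them are active.

\textit{Step 4: the patterns overlap.} If $\zeta\le\sqrt{L/(\pi d)}$, let all $\pi_k$ equal $\pi$. Otherwise, when $\sigma=0$, record active and inactive candidates of type $r$ with probabilities $\pi m/(m+D\nu_r)$ and $\pi m/(m-D\nu_r)$ respectively, and keep $\pi_k=\pi$ in all other cases. Assumption~\ref{a:sample} holds for both designs, and all probabilities are at most $1/2$.

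Given the numbers of recorded active and inactive candidates of each type, the pattern is uniform under both hypotheses. These $2K$ numbers are independent binomials. Let $m_1\le m_2$ and $x=m_1q_1$. The identity $\binom{m_1}k/\binom{m_2}k=\prod_{y=m_1+1}^{m_2}(1-k/y)$ and Jensen's inequality bound the divergence $\mathrm{KL}(\mathrm{Bin}(m_1,q_1)\,\|\,\mathrm{Bin}(m_2,q_2))$ by
\[
\sum_{y=m_1+1}^{m_2}\log\Bigl(1-\frac xy\Bigr)+x\log\frac{q_1}{q_2}+(m_1-x)\log(1-q_1)-(m_2-x)\log(1-q_2).
\]
In the first design $q_1=q_2=\pi$, and this expression equals
\[
\sum_{y=m_1+1}^{m_2}\log\Bigl\{1+\frac{\pi(y-m_1)}{(1-\pi)y}\Bigr\}\le\frac{2\pi(m_2-m_1)^2}{m_1}.
\]
The $2K$ divergences then sum to at most $C\pi D^2/d\le L/2$, for small $c_1$. In the second design $m_2q_2=x$, and the expression equals
\[
\sum_{y=m_1+1}^{m_2}\log\Bigl(1-\frac xy\Bigr)-\int_{m_1}^{m_2}\log\Bigl(1-\frac xy\Bigr)dy\le-\log(1-q_1)\le\log2,
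\]
because the integrand is increasing and negative. In either design, the two laws of the pattern have overlap at least $ce^{-L/2}$.

\textit{Step 5: the event times add little information.} We first replace $\phi$ by the linear link $1+z$, which stays positive because $z_i\ge-1/24$. Drive both versions of the block by the same Poisson measures, now with marks in $[0,\infty)$. Suppose that each window $[k-3,k]$, $k=1,\dots,\lceil T\rceil$, contains at most $12d$ points of the block with mark at most $2$. Then $|z_i|\le1/2$ on $[0,T]$, and the two versions agree. By a Poisson tail bound, this fails with probability at most $(T+1)e^{-2d}$. For large $d$, this is negligible compared with $e^{-L/2}\ge d^{-\gamma/2}$.

In the linear version, fix the recorded source and target, and a pattern that is possible under both hypotheses. The event times of the sources and of the recorded candidates have the same law under both hypotheses, and we condition on them. The hidden active candidates are then independent Poisson processes with intensity
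\[
\varrho(t)=1+b\sum_{\text{sources }j}\int_{(0,t)}\kappa(t-s)\{dN_j(s)-ds\},\qquad t>0 .
\]
Set $\varrho=0$ on $(-\infty,0]$. The number $W=\theta+m\sum_r\eta_r=\sum_r(m+D\nu_r)\eta_r$ is less than $1$. Writing $r(k)$ for the type of candidate $k$, the recorded target has intensity
\[
1-W\int_0^t\kappa+\sum_{\text{active }k}\eta_{r(k)}(\kappa*dN_k)(t)+\sigma\theta\,(\kappa*\varrho)(t).
\]
The target is therefore the superposition of two conditionally independent processes. The first is a Poisson process generated by the baseline and the recorded candidates, and its law does not depend on $\sigma$. The second is a Poisson cluster process restricted to $(0,T]$. Its clusters of size $k\ge1$ have centers arriving at rate $A_k^\sigma\varrho(t)$, and their points are displaced independently according to $\kappa$. If $n_r^\sigma$ is the number of hidden active candidates of type $r$, then
\[
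A_k^\sigma=\sum_rn_r^\sigma e^{-\eta_r}\frac{\eta_r^k}{k!}+\sigma\theta\,\one\{k=1\}.
\]
For a common pattern, $n_r^0-n_r^1=D\nu_r$. Expand $A_k^0-A_k^1$ in powers of $\eta_r$. The linear term cancels $\theta$, and by \eqref{eq:moments} the terms of degrees $2,\dots,K$ vanish. Hence
\[
\sum_{k\ge1}|A_k^0-A_k^1|\le D\sum_r|\nu_r|\sum_{l>K}\frac{(2\eta_r)^l}{l!}\le Ca^K .
\]
The two cluster processes can thus be coupled so that they differ with probability at most $Ca^K\int_0^T\varrho$. Averaged over the sources, this is $CTa^K\le C/d$. Combining this with Step 4 and $\Prob(\mathcal E)\ge1/16$ gives \eqref{eq:overlap}. Choosing whichever of the priors in Steps 2 and 3 has the larger $g$ proves the theorem. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:minimax}}:
Since $n/d\le p\le n$, the quantities $L$, $\log p$ and $\ell$ are all of order $\log d$. The lower bound follows from Theorem~\ref{thm:lower}. Because $\pi\le\ell^{-2}$, the last term of \eqref{eq:rate} is at most a constant times the second. If $\eps_*>c_0$, use the zero estimator, whose error is at most $B/d$. Otherwise apply Theorem~\ref{thm:main} with $\eps=\eps_*$, and clip $\widehat\beta$ to $[-B/d,B/d]$. The exceptional event contributes at most $2Bp^{-2}/d\le2B\eps_*/d$ to the risk. \qed

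\medskip\noindent\textbf{Proof of Theorem~\ref{thm:select}}:
On the event \eqref{eq:effects} we have $\err(\widehat\beta)<\beta_{\min}/(2d)$, which gives (a). For (b), note that $T\le d^2L$ gives $h=1$ in Step 2 of the proof of Theorem~\ref{thm:lower}, and $\pi d\le L$ gives $\eps_1=1$ in Step 3. In either case, every nonzero transfer function of the corresponding prior has height at least $c/d$. The set $S$ determines the coin in every block where $\mathcal E$ occurs, so the bound of Step 1 applies. \qed

\end{document}
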